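# Stability and Generalization of ReLU Graph Convolutional Networks from Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang proved that a single-layer graph convolutional neural network (GCNN) trained by SGD is uniformly stable. Their analysis needs a smooth activation, which rules out ReLU, and it holds the initial weights fixed. We ask whether random initialization can take the place of smoothness. We show that, from a Gaussian initialization, an *upper* bound on the curvature of the loss suffices for uniform stability of order $1/m$ with $m$ training samples. The bound holds on every training set and is independent of the dimension. It depends on the graph only through the singular values of its filter, and on the number of steps $T$ only through $\eta T$, where $\eta$ is the step size. For ReLU this leads to a dichotomy. If no label makes the loss increase at output zero, as in regression on nonnegative targets, stability is $O(1/m)$. If the slope at zero takes both signs, as for cross-entropy, stability does not tend to zero at all.

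## 1 Introduction

Graph convolutional networks are usually built with the ReLU activation and trained from random weights [10]. The stability theory begun by Verma and Zhang [20] uses neither feature. It compares two SGD runs from the same fixed point on training sets that differ in one sample. Smoothness ensures that each shared step multiplies their distance by at most $1+O(\eta\lambda^2)$, where $\lambda$ is the largest singular value of the graph filter. The resulting stability bound has the form
$$\frac{\lambda^2\eta T}{m}\,e^{O(\lambda^2\eta T)}.$$
Verma and Zhang describe smoothness as necessary for this conclusion and note that it excludes ReLU. Separately, they set aside the randomness of the initialization.

We ask whether these two restrictions are connected: *is a ReLU GCNN uniformly stable once its random initialization is taken into account?*

There is an evident difficulty. Two nearby iterates on opposite sides of a kink receive very different gradients. Gaussian weights are unlikely to start near a kink, but after some training the weights are no longer Gaussian, and the data may have steered them onto one.

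Our argument never estimates the probability of being near a kink. When the curvature is bounded above, an SGD step can barely contract any direction. It can therefore separate two nearby points only by creating volume. The expected volume created by an entire run is bounded by a classical functional from convex geometry, which the spectrum of the graph filter controls.

**The contributions are as follows.**

- We prove $O(1/m)$ uniform stability for single-layer GCNNs under a one-sided curvature condition that admits ReLU. No margin condition, distributional assumption or injected noise is needed.
- We determine which smooth Lipschitz losses make a ReLU GCNN stable. The answer depends only on the signs of their slopes at zero.
- We show that random initialization is necessary, and that neither exponential factor in our bound on the weights can be replaced by a polynomial.

Section 2 discusses earlier work. Section 3 states the main results and proves the upper bound. Section 4 applies it to common models, and Section 5 gives the lower bounds. Section 6 lists what remains open.

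## 2 Related Work

**Stability of GCNNs:** The single-layer bound of [20] follows the methods of Bousquet and Elisseeff [3] and Hardt, Recht and Singer [7]. Yang et al. [21] extend it to deep networks, again with smooth activations. The transductive bounds of Cong et al. [5] are expressed through a smoothness constant of the model. In their generalization analysis, Tang and Liu [18] replace ReLU by a Hölder-smooth surrogate. Katende [9] discusses the failure of such smoothness assumptions for ReLU.

**Stability Without Smoothness:** For convex nonsmooth losses, Bassily et al. [1] obtain the rate $\eta\sqrt T+\eta T/m$. Richards and Rabbat [16] study weakly convex losses. Both use a *lower* bound on curvature, which ReLU regression lacks. For nonconvex nonsmooth losses, Lei [11] proves a bound of order $T/m$. It is useful only before one pass over the data is complete, and he leaves the regime $T>m$ open. Our bound covers any number of passes for the models considered here. Langevin dynamics also achieves the rate $1/m$ [14], but it adds fresh noise at every step.

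**Volume Arguments:** The closest work in technique is that of Clerico et al. [4]. They follow the density of a random initialization through the Jacobian of gradient descent to obtain PAC-Bayes bounds. They assume smoothness along the trajectory and do not bound stability. Our curvature condition is the discrete analogue of the expansive one-sided Lipschitz condition for differential equations. Bouchut, James and Mancini [2] and Lions and Seeger [12] developed the well-posedness and stability theory in that setting, with Jacobian estimates that depend on the dimension. The integral in Lemma 2 is the Wills functional [6], which Mourtada [15] has used in universal coding. Our contribution is to bound sensitivity to the data by a Jacobian determinant, and the mean of that determinant by this functional.

## 3 Stability and Generalization Guarantees Without Smoothness

### 3.1 Graph Convolutional Networks with Gaussian Initialization

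**Notation:** A graph on $N$ nodes has a filter $g(\mathbf L)=(e_{vj})$ with singular values $\lambda=\lambda_1\ge\lambda_2\ge\cdots$, where $\lambda_k=0$ for $k>N$. The ego-graph of a node $v$ is $\mathcal N(v)=\{v\}\cup\{j:e_{vj}\ne0\}$. Following [20], the features $x_j\in\mathbb R^D$ are normalized on each ego-graph:
$$\sum_{j\in\mathcal N(v)}\|x_j\|^2\le1.$$

**Single-Layer GCNN:** The output at $v$ is $\sigma(\langle h_v,\theta\rangle)$, where $h_v=\sum_je_{vj}x_j$. A sample is a node with a label, written $z=(h,y)$. Its loss is $\varphi_y(\langle h,\theta\rangle)$, where $\varphi_y(p)=\ell(\sigma(p),y)$. We assume that $\varphi_y$ is an integral of a function $\psi_y$, the derivative used in training. For ReLU,
$$\psi_y(p)=\ell'(p,y)\,\mathbf 1[p>0],$$
where $\ell'$ is the derivative in the first argument. We call a sample *active* when $p=\langle h,\theta\rangle>0$.

**Training:** Given $S=(z_1,\dots,z_m)$, SGD draws $\theta_0\sim N(\mu,s^2I)$ and sets
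$$\theta_t=\theta_{t-1}-\eta\,\psi_y(\langle h,\theta_{t-1}\rangle)\,h,\qquad (h,y)=z_{i_t},\quad t=1,\dots,T.$$
The index sequence is independent of $\theta_0$ and $S$, and each $i_t$ is uniform. This covers sampling with replacement and random reshuffling. We write $\tau=\eta T$, and denote the final weights by $\theta_S$ and the trained model by $A_S$.

**One-Sided Smoothness:** Our assumption is that, for some $\alpha,\nu\ge0$ and all labels $y$,
$$|\psi_y|\le\alpha,\qquad \psi_y(b)-\psi_y(a)\le\nu(b-a)\quad\text{for all }a<b. \tag{1}$$
Downward jumps of $\psi_y$ are allowed.

### 3.2 Main Results

The spectrum of the filter enters through
$$\mathcal W(x)=\sum_{k=0}^{D}\lambda_1\cdots\lambda_k\,\frac{x^k}{k!}\ \le\ \min\{e^{\lambda x},\,(1+\lambda x)^D\}.$$
The risks $R,R_{emp}$ and the uniform stability $\beta_m$ are defined in Section 3.3.

**Theorem 1 (Generalization Gap).** *Assume (1) and $\eta\nu\lambda^2\le\frac12$, and put*
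$$B=\alpha^2\lambda^2\tau\,e^{2\nu\lambda^2\tau}\,\mathcal W(\alpha\tau/s).$$
*Then $\beta_m\le B/m$ and $|\mathbf E_{S,A}[R(A_S)-R_{emp}(A_S)]|\le 2B/m$. If also $0\le\ell\le M$, then with probability at least $1-\delta$ over $S$,*
$$\mathbf E_A[R(A_S)-R_{emp}(A_S)]\le\frac{2B}m+(4B+M)\sqrt{\frac{\log(1/\delta)}{2m}}.$$

**Theorem 2 (ReLU Dichotomy).** *Let $\sigma$ be ReLU. Suppose every $\ell'(\cdot,y)$ is bounded by $\alpha$ and $\nu$-Lipschitz on $[0,\infty)$, and that $\ell'(0,y_+)<0$ for some label $y_+$. Fix $s,\tau>0$, take $\mu=0$, sample with replacement, and use the filter $\mathbf I+\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Let $\beta_m^*$ be the supremum of $\beta_m$ over graphs, features, and step sizes with $\eta T=\tau$ and $8\eta\nu\le1$.*

*(a) If $\ell'(0,y)\le0$ for every label $y$, then $\beta_m^*=O(1/m)$.*

*(b) If $\ell'(0,y_-)>0$ for some label $y_-$, then $\liminf_m\beta_m^*>0$, already with $D=2$.*

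**Remarks:** The existence of $y_+$ says only that some label prefers a small positive output to zero.

The choice $s=1/\lambda$ keeps the variance of every initial pre-activation at most one. It gives $B\le\alpha^2\lambda^2\tau e^{(2\nu+\alpha)\lambda^2\tau}$, which has the same form as the smooth bound of [20].

Standard uniform convergence bounds the expected gap by $O(m^{-1/2})$ at fixed $\tau$ for any Lipschitz activation. Theorem 1 improves this to $O(1/m)$. Theorem 2(b) is a failure of stability and does not preclude generalization.

**Proof Strategy:** The upper bound has three parts.

1. The sensitivity of the final weights to any one step is bounded by the Jacobian *determinant* of the whole run.
2. The Gaussian mean of that determinant is at most $\mathcal W(\alpha\tau/s)$.
3. Neither estimate uses a lower bound on $\psi_y'$, so both can be applied to smooth approximations of a kink.

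### 3.3 Preliminaries

**Risks:** Samples are drawn i.i.d. from a distribution on labelled nodes with $\mathbf E|\varphi_y(0)|<\infty$. Write $\ell(A_S,z)$ for the loss of the trained model at $z$. Then
$$R(A_S)=\mathbf E_z\,\ell(A_S,z),\qquad R_{emp}(A_S)=\frac1m\sum_j\ell(A_S,z_j).$$

**Uniform Stability:** Let $S^i$ be $S$ with its $i$th sample replaced. We set
$$2\beta_m=\sup_{S,S^i,z}\big|\mathbf E_A\,\ell(A_S,z)-\mathbf E_A\,\ell(A_{S^i},z)\big|.$$
This is the working definition of [20], except that $\mathbf E_A$ now averages over $\theta_0$ as well as the indices. When comparing $\theta_S$ with $\theta_{S^i}$, we use the same $\theta_0$ and indices in both runs.

**Stability Guarantees** ([3]; [20, Theorem 2 and its proof]): If $\beta_m\le\beta$, then $|\mathbf E_{S,A}[R-R_{emp}]|\le2\beta$. If also $0\le\ell\le M$, then with probability at least $1-\delta$,
$$\mathbf E_A[R-R_{emp}]\le2\beta+(4m\beta+M)\sqrt{\frac{\log(1/\delta)}{2m}}.$$

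### 3.4 Uniform Stability from Random Initialization

**Theorem 3 (Weight Stability).** *Assume (1) and $\eta\nu\lambda^2\le\frac12$. For all $S$ and $S^i$,*
$$\mathbf E_A\|\theta_S-\theta_{S^i}\|\le\frac{2\alpha\lambda\tau}{m}\,e^{2\nu\lambda^2\tau}\,\mathcal W(\alpha\tau/s).$$

By Cauchy–Schwarz, $\|h_v\|\le\lambda$. Each loss is therefore $\alpha\lambda$-Lipschitz in $\theta$, and Theorem 1 follows from Theorem 3 and Section 3.3.

Put $\kappa=1-\eta\nu\lambda^2$, so that $\kappa^{-T}\le e^{2\nu\lambda^2\tau}$. Fix a sequence of samples and write its updates as
$$F_t(\theta)=\theta-\eta\,\psi_t(\langle h_t,\theta\rangle)h_t,\qquad \Phi=F_T\circ\dots\circ F_1.$$

**Proof Part I (Sensitivity Is Bounded by Volume).**

**Lemma 1 (Jacobian Bound).** *Suppose each $\psi_t$ is $C^1$ with $\psi_t'\le\nu$. Then $\Phi$ is a diffeomorphism of $\mathbb R^D$, its Jacobian determinant $J$ is positive, and for every $t$,*
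$$\Big\|\frac{\partial\theta_T}{\partial\theta_t}\Big\|\le\kappa^{-T}J(\theta_0).$$

**Proof:** The map $F_t$ fixes the component of $\theta$ orthogonal to $h_t$. It acts on $p=\langle h_t,\theta\rangle$ by $p\mapsto p-\eta\|h_t\|^2\psi_t(p)$, whose derivative is at least $\kappa>0$. Hence $F_t$ is a diffeomorphism.

At $\theta_{t-1}$ its derivative is the symmetric matrix $I-\eta\psi_t'h_th_t^\top$. One eigenvalue is $j_t=1-\eta\psi_t'\|h_t\|^2\ge\kappa$, and the others equal $1$. So the determinant is $j_t$, and the norm is at most $\max(1,j_t)\le j_t/\kappa$. Since every $j_{t'}/\kappa\ge1$,
$$\Big\|\frac{\partial\theta_T}{\partial\theta_t}\Big\|\le\prod_{t'>t}\frac{j_{t'}}\kappa\le\prod_{t'=1}^T\frac{j_{t'}}\kappa=\kappa^{-T}J.\qquad\square$$

**Proof Part II (Volume Is Bounded by the Filter Spectrum).** Let $\gamma$ be the density of $\theta_0$. For a finite family of vectors, let $\operatorname{vol}$ be the square root of its Gram determinant, with $\operatorname{vol}(\emptyset)=1$. The next identity is the classical formula for the Wills functional of a sum of segments. We include its short proof.

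**Lemma 2 (Wills Functional).** *For the Minkowski sum $Z=\sum_{t=1}^T[-a_t,a_t]$,*
$$\int\max_{u\in Z}\gamma(x-u)\,dx=\sum_{I\subseteq\{1,\dots,T\}}\Big(\frac{\sqrt{2/\pi}}{s}\Big)^{|I|}\operatorname{vol}(a_t:t\in I).$$

**Proof:** For a compact convex set $K$ in a Euclidean space $E$, let
$$W_E(K)=(2\pi s^2)^{-\dim E/2}\int_Ee^{-\operatorname{dist}(x,K)^2/2s^2}dx.$$
The integral in the lemma is $W_{\mathbb R^D}(Z)$.

Let $a\ne0$, and let $P$ be the projection onto $a^\perp$. On the line $x+\mathbb Ra$, the distance to $K$ is convex, with minimum $\operatorname{dist}(Px,PK)$. Replacing $K$ by $K+[-a,a]$ cuts the graph of this function at a minimizer and inserts a flat piece of length $2\|a\|$. By Fubini's theorem,
$$W_E(K+[-a,a])=W_E(K)+\frac{2\|a\|}{\sqrt{2\pi}\,s}\,W_{a^\perp}(PK).$$
Now induct on $T$, using $W_E(\{0\})=1$ and $\|a\|\operatorname{vol}(Pa_t:t\in I)=\operatorname{vol}(a,\ a_t:t\in I)$. $\square$

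The next lemma extends the ego-graph eigenvalue bound of [20] from one node to $k$ nodes.

**Lemma 3 (Ego-Graph Volume Bound).** *For any nodes $v_1,\dots,v_k$,*
$$\operatorname{vol}(h_{v_1},\dots,h_{v_k})\le\lambda_1\cdots\lambda_k.$$

**Proof:** The volume vanishes if a node repeats, so suppose the nodes are distinct. Let $U$ be the union of their ego-graphs, and let $X_U$ have rows $x_j$ for $j\in U$. The matrix with rows $h_{v_1},\dots,h_{v_k}$ is $CX_U$, where $C$ is a submatrix of $g(\mathbf L)$.

Writing $s_j$ for singular values, Horn's product inequality [8, Section 3.3] gives
$$\operatorname{vol}(h_{v_1},\dots,h_{v_k})=\prod_{j\le k}s_j(CX_U)\le\prod_{j\le k}s_j(C)\prod_{j\le k}s_j(X_U).$$
By interlacing, $s_j(C)\le\lambda_j$. The normalization gives $\sum_js_j(X_U)^2\le k$, so the last product is at most $1$ by the AM–GM inequality. $\square$

**Lemma 4 (Expected Jacobian).** *Under the hypotheses of Lemma 1, if also $|\psi_t|\le\alpha$ for all $t$, then $\mathbf E\,J(\theta_0)\le\mathcal W(\alpha\tau/s)$.*

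**Proof:** Take $a_t=\eta\alpha h_t$ in Lemma 2. Then $\Phi(\theta)-\theta\in Z$ for every $\theta$. Substituting $x=\Phi(\theta)$,
$$\mathbf E\,J=\int\gamma(\Phi^{-1}(x))\,dx\le\int\max_{u\in Z}\gamma(x-u)\,dx.$$
Families of more than $D$ vectors have volume zero. By Lemmas 2 and 3, the right side is at most
$$\sum_{k=0}^D\binom Tk\Big(\frac{\eta\alpha}s\Big)^k\lambda_1\cdots\lambda_k\le\mathcal W(\alpha\tau/s).\qquad\square$$

**Proof Part III (Removing Smoothness).**

**Lemma 5 (Omitting One Step).** *Assume (1). If $\tilde\theta_T$ is obtained by omitting one update from a fixed sample sequence, then*
$$\mathbf E_{\theta_0}\|\theta_T-\tilde\theta_T\|\le\eta\alpha\lambda\,\kappa^{-T}\,\mathcal W(\alpha\tau/s).$$

**Proof:** First suppose all the $\psi_t$ are $C^1$. If step $t$ is the omitted one, replace $\psi_t$ by $r\psi_t$ with $r\in[0,1]$. This preserves (1) and interpolates between the two runs. Let $J_r$ be the corresponding Jacobian determinant. By Lemma 1,
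$$\|\partial_r\theta_T\|=\Big\|\frac{\partial\theta_T}{\partial\theta_t}\,\eta\,\psi_t(\langle h_t,\theta_{t-1}\rangle)\,h_t\Big\|\le\eta\alpha\lambda\,\kappa^{-T}J_r(\theta_0).$$
Take expectations, apply Lemma 4 for each $r$, and integrate over $r$.

In general, convolve each $\psi_t$ with a smooth probability density supported in $[-\delta,\delta]$. The result $\psi_t^\delta$ satisfies (1) with the same constants. Moreover, $\psi_t^\delta(p_\delta)\to\psi_t(p)$ as $\delta\to0$ whenever $p_\delta\to p$ and $\psi_t$ is continuous at $p$.

Since $\psi_t(p)-\nu p$ is monotone, $\psi_t$ has only countably many discontinuities. The decomposition of $F_t$ in Lemma 1 and condition (1) give
$$\|F_t(\theta)-F_t(\theta')\|\ge\kappa\|\theta-\theta'\|.$$
Thus $F_t$ has a Lipschitz inverse on its range, and preimages of null sets are null. It follows that, almost surely, no step with $h_t\ne0$ in either run evaluates $\psi_t$ at a discontinuity.

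By induction on $t$, the smoothed runs converge almost surely to the original ones. Fatou's lemma finishes the proof. $\square$

To prove Theorem 3, condition on the indices and let $n$ be the number of times $i$ is drawn. The two sample sequences are connected by $n$ omissions and $n$ insertions. Lemma 5 applies to each of these, and $\mathbf E\,n=T/m$. This proves Theorem 3, and with it Theorem 1. $\square$

## 4 Revisiting Activations, Losses and Filters

**ReLU with Nonnegative Targets:** Suppose $\ell'(\cdot,y)$ is bounded by $\alpha$ and $\nu$-Lipschitz, with $\ell'(0,y)\le0$. For $a\le0<b$,
$$\psi_y(b)-\psi_y(a)=\ell'(b,y)\le\nu b\le\nu(b-a).$$
The other cases of (1) are immediate. The normalized filter has $\lambda\le2$, so this proves Theorem 2(a).

Examples are the Huber, log-cosh and Tukey losses with targets $y\ge0$. With several output channels and a loss that sums over them, each channel trains separately. Regression on one-hot labels is therefore covered too, with $B$ multiplied by the number of classes.

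**Squared Loss:** This loss is not Lipschitz, but the same method applies. The proof is in the Appendix.

**Proposition 1.** *Let $\sigma$ be ReLU and $\ell(f,y)=\frac12(f-y)^2$ with $y\in[0,1]$. If $\mu=0$ and $\eta\lambda^2\le\frac12$, then*
$$\beta_m\le\frac{\lambda^2\tau}m\big(1+s\lambda+s\lambda^2\sqrt\tau\big)^2\exp\Big(2\lambda^2\tau+\frac{\tau}{2s^2}\Big).$$

**Cross-Entropy:** For $\ell(f,y)=\log(1+e^{-yf})$ with $y=\pm1$, we have $\ell'(0,y)=-y/2$. Theorem 2(b) applies. With this loss, ReLU is unstable even from a random initialization.

**Graph Filters:** Any family of filters with bounded $\lambda$ gives a bound independent of the graph size. Spectral decay helps further. If $\lambda_k\le k^{-a}$ with $a>0$, then
$$\mathcal W(x)\le\sum_k\frac{x^k}{(k!)^{1+a}}\le\exp\big((1+a)x^{1/(1+a)}\big).$$

## 5 Worst-Case Evaluation

**Setup:** All instances use ReLU, sampling with replacement, and the normalized filter on a perfect matching, for which $\lambda=2$. Giving both ends of an edge the feature $h/2$ produces the filtered feature $h$. Any list of vectors of norm at most $\sqrt2$ can be realized in this way.

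### 5.1 Instability When the Slopes Have Both Signs

We need the argument of [1] in the following weakly convex form.

**Lemma 6.** *Consider two runs from the same point, with $|\psi_t|\le\alpha$ throughout, that use different samples at $n$ steps. Suppose $\psi_t(b)-\psi_t(a)\ge-\nu(b-a)$ for $a<b$ at all other steps. Then their final distance is at most $2\eta\alpha\lambda e^{\nu\lambda^2\tau}(n+\sqrt T)$.*

**Proof:** Let $\delta_t$ be the distance after $t$ steps. At a shared step, expanding the square gives
$$\delta_t^2\le(1+2\eta\nu\lambda^2)\delta_{t-1}^2+(2\eta\alpha\lambda)^2.$$
At any other step, $\delta_t\le\delta_{t-1}+2\eta\alpha\lambda$. Induction gives $\delta_t\le2\eta\alpha\lambda e^{\nu\lambda^2\eta t}(n_t+\sqrt t)$, where $n_t$ counts the differing steps so far. $\square$

**Proof of Theorem 2(b):** The label $y_-$ will drive an open set of initial points to the origin. There a single sample decides whether training continues.

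Choose $\rho>0$ and $q\in(0,1]$ such that $-\ell'(p,y_+)$ and $\ell'(p,y_-)$ lie in $[q\alpha,\alpha]$ for $0\le p\le\rho$. Write $\theta=(u,w)$, and let $\varepsilon\in(0,1)$ be a small constant. We use five kinds of sample.

| Sample | $(h,y)$ | Active when | Effect |
|---|---|---|---|
| type 1 | $(-\varepsilon e_1,y_-)$ | $u<0$ | raises $u$ |
| type 2 | $(\varepsilon e_2,y_-)$ | $w>0$ | lowers $w$ |
| type 3 | $(\varepsilon(e_1+e_2),y_+)$ | $u+w>0$ | raises $u$ and $w$ |
| $z$ | $(-\varepsilon e_2,y_+)$ | $w<0$ | lowers $w$ |
| $z'$ | $(\varepsilon e_1,y_+)$ | $u>0$ | raises $u$ |

The $m-1$ shared samples have types 1, 2 and 3 in proportions tending to $\pi_1=q^2/16$, $\pi_2=q/4$ and $\pi_3=1-\pi_1-\pi_2$. Thus
$$q\pi_2\ge2\pi_1,\qquad q\pi_3\ge2\pi_2,\qquad \pi_3>\tfrac12.$$
The $i$th sample is $z$ in $S$ and $z'$ in $S^i$. Take $T=m^2$, $d=\eta\alpha\varepsilon$ and $H=Td=\alpha\varepsilon\tau$.

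On the event $\Omega=\{\|\theta_0\|_1\le\rho/\varepsilon-2H\}$, all pre-activations stay at most $\rho$. Each active step then has the effect in the table, of size between $qd$ and $d$ in each affected coordinate.

Assign step $t$ the time $r=td\in[0,H]$. Let $N_j(r)$ be $d$ times the number of type $j$ draws up to time $r$. By Kolmogorov's inequality and a Chernoff bound, the following hold with probability tending to one as $m\to\infty$:

- $N_j(r)=\pi_jr+o(1)$ uniformly in $r$, so that $i$ is drawn $o(T)$ times.
- The index $i$ is drawn at least $2/q$ times in every block of $\lceil m^{3/2}\rceil$ consecutive steps. Such a block takes time $o(1)$.

Restrict to these index sequences, and fix $\theta_0=(u_0,w_0)\in\Omega$ with $u_0$, $w_0$ and $u_0+w_0$ nonzero. We also discard those $\theta_0$ for which repeated type 1 or type 2 steps land exactly on an axis. For large $m$ these steps are injective where active, so the discarded set is null. Put
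$$\Delta=\ell(A_S,z')-\ell(A_{S^i},z').$$

*Case 1: $u_0+w_0>0$.* As long as type 3 has remained active,
$$u+w\ge u_0+w_0+2qN_3-N_2-o(1)\ge u_0+w_0-o(1)>0.$$
So it is always active in both runs, and we may replace its derivative by the Lipschitz function $\ell'(\max(p,0),y_+)$. Types 1 and 2 satisfy the hypothesis of Lemma 6 because their derivatives jump upward. That lemma gives $\Delta=o(1)$.

*Case 2: $u_0+w_0<0$ and $w_0<0$.* As long as type 3 has remained inactive, $w\le w_0$ and $u\le\max(u_0,0)+o(1)$. Hence $u+w<0$ throughout both runs. Replace the derivative of type 3 by zero. Lemma 6 again gives $\Delta=o(1)$.

*Case 3: $0<w_0<-u_0$.* While $w>0$, induction over the steps gives
$$u+w\le u_0+w_0+N_1-qN_2<0,$$
so only types 1 and 2 act. Once $w<0$, type 3 stays inactive as long as $u<0$. Consequently, unless training ends first, $w$ is negative by time $w_0/(2\pi_1)+o(1)$. On the other hand, $u$ stays negative until time $|u_0|/\pi_1-o(1)$. These two times are a positive distance apart.

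Consider the run on $S$. If $u$ ever becomes positive, then $z$ has already acted at least $2/q$ times, so $w<-2d$. Type 1 cannot raise $u$ above $d$. Therefore type 3 never becomes active and $u_T\le d$. This gives $\ell(A_S,z')=\ell(0,y_+)+o(1)$. Since $\ell(\cdot,y_+)$ decreases on $[0,\rho]$, we have $\Delta\ge-o(1)$.

Now suppose in addition that $|u_0|<q\pi_1H/4$, and consider the run on $S^i$. Here $u$ never decreases, and $w>-d$ at all times. Type 1 makes $u$ positive by time $H/4+o(1)$. Within a further time $o(1)$, the sample $z'$ raises $u$ above $2d$. From then on type 3 is always active, so
$$u_T\ge q\pi_3H/2-o(1)\ge qH/4.$$
Hence $\Delta\ge q^2\alpha\varepsilon H/4-o(1)$.

Let $c,C$ denote positive constants independent of $\varepsilon$ and $m$. For small $\varepsilon$, the triangle $0<w_0<-u_0<q\pi_1H/4$ lies in $\Omega$ and has probability at least $c\varepsilon^2$. Also $|\Delta|\le2\alpha\varepsilon H$ always, and $\Pr(\Omega^c)\le Ce^{-c/\varepsilon^2}$. By Fatou's lemma,
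$$\liminf_m\mathbf E_A\Delta\ge c\varepsilon^4-Ce^{-c/\varepsilon^2}.$$
This is positive for small enough $\varepsilon$. $\square$

### 5.2 Necessity of Each Ingredient

The Huber loss has $\ell'(f,y)=\max(-1,\min(1,f-y))$. For $y\ge0$ it satisfies (1) with $\alpha=\nu=1$.

**Theorem 4 (Lower Bounds).**

*(a) For the Huber loss and any deterministic $\theta_0\in\mathbb R^2\setminus\{0\}$, there are instances with $T=m^2$ and $\liminf_m\beta_m\ge(1-e^{-2\tau})/4$.*

*(b) For the Huber loss, $D=2$, $\theta_0\sim N(0,I)$ and $m=3n+1\ge10$, there are instances with $\tau=4\log m+4$ and $\liminf_{\eta\to0}\mathbf E_A\|\theta_S-\theta_{S^i}\|\ge c$, where $c>0$ is an absolute constant.*

*(c) Let $\ell(f,y)=-f$, so that $\nu=0$. For every large $k$, take $D=3k+1$, $s=1/400$ and $\tau=400k^2$. There is a mean $\mu$ such that, for infinitely many $m$, some instance has $\liminf_{\eta\to0}\mathbf E_A\|\theta_S-\theta_{S^i}\|\ge1.4^k/m$.*

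Part (a) shows that the initialization must be random. In (b), $\mathcal W$ is only quadratic, so Theorem 3 needs a factor exponential in $\nu\lambda^2\tau$. In (c) that factor equals one, so any dimension-free replacement for $\mathcal W(x)$ must be as large as $e^{c\sqrt x}$ for arbitrarily large $x$. Parts (b) and (c) are proved in the Appendix.

**Proof of (a):** Rotate so that $\theta_0=(0,w_0)$ with $w_0>0$. Use $m-1$ copies of $(e_1,1)$. The last sample is $(0,1)$ in $S$ and $(e_1+e_2,w_0+2)$ in $S^i$. The run on $S$ never moves.

With probability tending to one, $i$ is drawn within the first $m^{3/2}$ steps and at most $2m$ times in all. In the run on $S^i$, its first draw makes the first coordinate $u$ positive. Each later shared step multiplies $1-u$ by $1-\eta$, while the draws of $i$ raise $u$ by $o(1)$ in total. Thus $u_T\to1-e^{-\tau}$ in probability. The expected losses at $(e_1,1)$ tend to $\frac12$ and $\frac12e^{-2\tau}$. $\square$

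## 6 Conclusion and Future Work

For single-layer GCNNs, a Gaussian initialization removes the need for a lower bound on curvature. ReLU regression on nonnegative targets is therefore uniformly stable at the same rate in $m$ as a smooth model. An upper bound on curvature cannot be dropped as well, and for this reason ReLU with cross-entropy is unstable.

Several questions remain. The dimension-free dependence on $x=\alpha\tau/s$ is located only between $e^{c\sqrt x}$ and $e^{Cx}$. Theorem 4(b) and (c) concern the weights, and $\beta_m$ itself might grow more slowly. In a deeper network, a hidden ReLU receives backpropagated slopes of both signs, so Theorem 2(b) suggests that a positive result there will need assumptions on the data.

## Appendix

### A. Proof of Proposition 1

The derivative $\psi(p)=(p-y)\mathbf 1[p>0]$ satisfies the second condition in (1) with $\nu=1$. It also satisfies
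$$|\psi(p)|\le1+|p|,\qquad -2p\,\psi(p)\le1-\psi(p)^2. \tag{2}$$
All three properties survive multiplication by a constant $r\in[0,1]$.

They also hold for the following smooth approximations. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. If $y>0$, use $\chi(p/\delta)(p-y)$ with $\delta<y$. If $y=0$, use $\int_0^p\chi(x/\delta)\,dx$. By the limiting argument of Lemma 5, it suffices to treat smooth updates.

Interpolate step $t$ with a parameter $r$ as before. Let $Q$ be $\eta$ times the sum of the squared values of $\psi$ used in the interpolated run. By (2) and $\eta\lambda^2\le\frac12$, a step increases $\|\theta\|^2$ by at most $\eta(1-\psi^2/2)$. Hence
$$\gamma(\theta_0)\le\gamma(\theta_T)\,e^{\tau/2s^2}e^{-Q/4s^2}.$$

By Cauchy–Schwarz, $\|\theta_T-\theta_{t-1}\|\le\lambda\sqrt{\tau Q}$. By (2) and Lemma 1, the $r$-derivative of the loss at a test sample $(h,y)$ is therefore at most
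$$\eta\lambda^2\kappa^{-T}J_r(\theta_0)\,\big(1+|\langle h,\theta_T\rangle|\big)\big(1+|\langle h_t,\theta_T\rangle|+\lambda^2\sqrt{\tau Q}\big)$$
in absolute value.

Integrate against $\gamma(\theta_0)$, use $\sqrt Q\,e^{-Q/4s^2}\le s$, and substitute $x=\theta_T$. The substitution absorbs $J_r$ and leaves a Gaussian integral in $x$. By Cauchy–Schwarz, the result is at most
$$\eta\lambda^2\kappa^{-T}e^{\tau/2s^2}\big(1+s\lambda+s\lambda^2\sqrt\tau\big)^2.$$
On average, $2T/m$ omissions and insertions connect the two runs. This gives the stated bound. $\square$

### B. The Small-Step Limit

We use the following standard compactness fact.

**Lemma 7.** *Fix $S$, $\theta_0$ and $\tau$, and let each $\ell'(\cdot,y)$ be bounded and continuous. Almost surely, every sequence $T\to\infty$ has a subsequence along which $r\mapsto\theta_{\lfloor r/\eta\rfloor}$ converges uniformly on $[0,\tau]$ to a Lipschitz solution of*
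$$\dot\theta=-\frac1m\sum_j\chi_j\,\ell'(\max(p_j,0),y_j)\,h_j,\qquad p_j=\langle h_j,\theta\rangle. \tag{3}$$
*Here $\chi_j(r)\in[0,1]$, and $\chi_j=\mathbf 1[p_j>0]$ wherever $p_j\ne0$.*

**Proof:** By the strong law, $\eta\,\#\{t\le r/\eta:i_t=j\}\to r/m$ uniformly in $r$, for each $j$. By Arzelà–Ascoli, along a subsequence the path converges uniformly, and so do these counts restricted to active steps. The latter limits have the form $\frac1m\int_0^r\chi_j$ with $0\le\chi_j\le1$. Uniform convergence of the path determines $\chi_j$ where $p_j\ne0$. Continuity of $\ell'$ lets us pass to the limit in the sum of the updates. $\square$

By Fatou's lemma, it suffices to prove Theorem 4(b) and (c) for arbitrary solutions of (3).

### C. Proof of Theorem 4(b)

Use $n$ copies each of $(e_1,1)$, $(e_2,1)$ and $(e_1-e_2,1)$. The last sample is $(0,1)$ in $S$ and $(e_1,3)$ in $S^i$. Put $\omega=n/m\in[\frac14,\frac13]$, $\theta=(u,w)$ and $x=u-w$. Condition on $\frac12<u_0<1<w_0<\frac32$, an event of fixed positive probability.

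On $S$, both coordinates relax exponentially to $1$, with $u<1<w$. So $x<0$ at all times.

On $S^i$, let $\chi$ be the activity of the samples $(e_1-e_2,1)$, and write $x_+=\max(x,0)$. In the region $0<u<2$, $0<w<\frac32$, $x<1$, we have
$$\dot u=\omega(1-u)+\omega\chi(1-x_+)+\tfrac1m,\qquad \dot w=\omega(1-w)-\omega\chi(1-x_+).$$
This region is invariant. Indeed, $\dot u\ge-\omega u$ and $-\omega w\le\dot w\le\omega(1-w)$. At $x=1$ we have $\dot x=-\omega+1/m<0$. At $u=2$ we have $x\ge\frac12$, so $\dot u\le-\omega/2+1/m<0$.

For $x\le0$ we have $\dot x\ge-\omega x+1/m$. Thus $x$ crosses zero by time $\omega^{-1}\log(1+\omega m)\le4\log m$. For $0<x\le\frac12$ we have $\dot x\ge\omega(2-3x)\ge\frac18$. Hence $x\ge\frac12$ at time $4\log m+4$, and the two solutions are at least $1/(2\sqrt2)$ apart. $\square$

### D. Proof of Theorem 4(c)

We make the times at which samples become active follow an iterated tent map. Computing with activation times is an idea from spiking networks [13], and the use of repeated folding follows [19].

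**The Instance:** Index $3k$ *units* by $a=(j,*)$, with layer $j\in\{1,\dots,k\}$ and $*\in\{+,-,0\}$. Let $K$ be the symmetric matrix with diagonal $11$ and
$$K_{(j,+),(j,-)}=1,\qquad K_{(j+1,\pm),(j,+)}=K_{(j+1,\pm),(j,-)}=\pm\tfrac32,\qquad K_{(j+1,\pm),(j,0)}=\mp3.$$
All remaining entries are zero. The off-diagonal absolute row sums are at most $10$, so $K\succeq I$.

Choose $b_a\in\mathbb R^{3k}$ with Gram matrix $K$. Define $b$ and $b'$ by
$$\langle b,b_a\rangle=1,\qquad\langle b',b_a\rangle=\mathbf 1[a=(1,0)]\qquad\text{for all }a.$$
Then $\|b\|^2\le3k$ and $\|b'\|\le1$. Let $e$ be a unit vector in one further dimension.

Take $m=6kn+1$. The shared samples are $n$ copies of each $b_a/4$ and $3kn$ copies of $(b+e)/(12k)$. The last sample is $0$ in $S$ and $(b'+e)/4$ in $S^i$.

Put $x_a=\langle b_a,\theta\rangle$, and choose $\mu$ so that
$$x_{j,0}(0)=-10j-\xi_{j,0},\qquad x_{j,\pm}(0)=-10j\mp1-\xi_{j,\pm},\qquad \xi\sim N(0,s^2K).$$
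Let $\mathcal E$ be the event that all $|\xi_a|\le\frac1{40}$ and $\langle e,\theta_0-\mu\rangle\ge0$. Šidák's inequality [17] states that a centered Gaussian vector satisfies $\Pr(|\xi_a|\le c\text{ for all }a)\ge\prod_a\Pr(|\xi_a|\le c)$. Since $\frac1{40}$ exceeds three standard deviations, $\Pr(\mathcal E)\ge\frac12(0.99)^{3k}$.

Choose $\langle e,\mu\rangle$ so large that, on $\mathcal E$, the samples involving $e$ are active throughout training. Multiply time by $n/(4m)$, so that the horizon becomes $H\in[14k,17k]$. On $\mathcal E$, equation (3) reads
$$\dot\theta=b+e+\zeta(b'+e)+\sum_a\chi_ab_a,\qquad \dot x_a=1+\zeta\,\mathbf 1[a=(1,0)]+\sum_{a'}K_{aa'}\chi_{a'},$$
with $\zeta=0$ on $S$ and $\zeta=1/n$ on $S^i$.

**Activation Times:** An active unit has $\dot x_a\ge1+11-10>0$, so it stays active. Let $t_a$ be its activation time. We show by induction that the layers activate in order, and that layer $j$ does so within $\frac54$ of time $10j$.

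Suppose the earlier layers are active, and consider the evolution before any unit of a layer beyond $j$ reaches zero. The contributions of layer $j-1$ to the slopes in layer $j$ cancel, so these slopes are at least $1$. Therefore
$$t_{1,0}=\frac{10+\xi_{1,0}}{1+\zeta},\qquad t_{j,0}=10j+\xi_{j,0}\quad(j\ge2).$$
For large $n$ we have $|t_{j,0}-10j|\le\frac1{35}$ in both cases.

Let $Q_j=t_{j,+}+t_{j,-}-2t_{j,0}$ and $Q_0=0$. Until one of the units $(j,\pm)$ activates, $x_{j,\pm}(t)=t-c_{j,\pm}$, where
$$c_{j,\pm}=10j+\xi_{j,\pm}\pm\big(1+\tfrac32Q_{j-1}\big).$$
The first activates at $\min(c_{j,+},c_{j,-})$. The other then has slope $2$ and activates at $(c_{j,+}+c_{j,-})/2$. With $d_j=(c_{j,+}-c_{j,-})/2$, this gives
$$t_{j,+}-t_{j,-}=d_j,\qquad Q_j=-|d_j|+\xi_{j,+}+\xi_{j,-}-2(t_{j,0}-10j).$$
Consequently,
$$d_{j+1}=1-\tfrac32|d_j|+\epsilon_j, \tag{4}$$
where
$$\epsilon_j=\tfrac32\big(\xi_{j,+}+\xi_{j,-}-2(t_{j,0}-10j)\big)+\tfrac12(\xi_{j+1,+}-\xi_{j+1,-}),\qquad|\epsilon_j|\le\tfrac15.$$
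Since $|d_1|\le\frac65$, equation (4) gives $|d_j|\le\frac65$ for all $j$. Hence $|t_{j,*}-10j|\le\frac54$.

It remains to check that no later unit interferes. For $t\le10j+\frac54$, the integrated contribution of layer $j$ to $x_{j+1,\pm}$ is at most
$$\tfrac32\big(|t_{j,+}-t_{j,0}|+|t_{j,-}-t_{j,0}|\big)\le\tfrac{15}2.$$
Thus $x_{j+1,\pm}(t)\le-10+1+\frac1{40}+\frac54+\frac{15}2<0$. The other later units have slope $1$ and are also still negative. This completes the induction.

**Amplification:** In (4), the parameter $\zeta$ affects only $\epsilon_1$, with derivative $3(10+\xi_{1,0})\ge29$ at $\zeta=0$. At $\zeta=0$, almost surely no $d_j$ vanishes. Indeed, $d_j$ is $(\xi_{j,+}-\xi_{j,-})/2$ plus a function of the noise in earlier layers, and $\xi$ has a density. Therefore
$$|\partial_\zeta d_k|\ge29\,(3/2)^{k-2}\qquad\text{at }\zeta=0.$$

The final weights are
$$\theta(H)=\theta_0+H(b+e)+\zeta H(b'+e)+\sum_a(H-t_a)b_a.$$
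Since $K\succeq I$ and $d_k=t_{k,+}-t_{k,-}$, a change of size $\Delta$ in $d_k$ moves the last sum by at least $\Delta/\sqrt2$. So, almost surely on $\mathcal E$, the two solutions satisfy
$$\liminf_{n\to\infty}\,n\,\|\theta^{\zeta=0}(H)-\theta^{\zeta=1/n}(H)\|\ge20\,(3/2)^{k-2}-25k.$$
Finally, $m\ge n$ and $\frac32(0.99)^3>1.45$. Fatou's lemma and the bound on $\Pr(\mathcal E)$ give the claim for all large $k$. $\square$
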